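\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[noadjust]{cite}
\usepackage[colorlinks]{hyperref}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ltwo}{\mathcal{L}_2(\mathbb{B}_2)}
\newcommand{\Pn}{P^{\textrm{noisy}}}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact Identifiability and Sample Complexity of 2D Unknown View Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2D unknown view tomography, an image has to be recovered from noisy projections whose angles follow an unknown distribution. Existing uniqueness guarantees, including the theorem of Zehni and Zhao, rest on sufficient conditions on the image, and they use either noiseless projections or the entire distribution of the data. We remove both limitations. First, for every square integrable image on the disk and every atomless angle distribution, we find all pairs that generate the same data. This gives a necessary and sufficient condition for recovery up to rotation and reflection. The condition fails for some positive images whose projections are all distinct. Second, we prove that for every atomless angle distribution, the first three moments of the data determine a generic image and the distribution itself. For generic polynomial images of degree at least $35$, three moments determine the image and two do not. Consistent recovery of such images from $L$ sampled projections at noise level $\sigma\geq1$ is possible exactly when $L/\sigma^6\to\infty$.
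\end{abstract}

\section{Introduction}
\label{sec:intro}
Tomographic data often arrive without their viewing directions. This happens when the specimen moves during acquisition, and it is the rule in cryo-electron microscopy (cryo-EM), where the directions are moreover non-uniform and the noise is strong. The planar version of the problem raises two basic questions: which images are determined by the data, and how many projections are needed?

One line of work answers the first question by recovering the angles from geometric moments of noiseless projections. Under nondegeneracy conditions, Goncharov~\cite{goncharov} does so from seven projections, and Basu and Bresler~\cite{basu} from nine. Lamberg and Ylinen~\cite{lamberg} use algebraic geometry to reduce the number of projections and to cover a larger class of sufficiently asymmetric objects. Panaretos~\cite{panaretos} studies a statistical formulation with uniformly distributed views.

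Zehni and Zhao~\cite{zz}, building on CryoGAN~\cite{cryogan}, allow an unknown angle distribution. Their Theorems 1 and 2 state that the distribution of the clean or noisy projections determines the image and the angle distribution up to $\mathrm{O}(2)$. The statements contain no asymmetry hypothesis, but the proof invokes a determinant condition from~\cite{basu}, which fails for every centered image. Sample complexity is left open there.

A second line of work addresses sample complexity, which at high noise is governed by the lowest order of moments that identifies the signal~\cite{bnr,bandeira}. For uniformly distributed poses, three moments were recently shown to suffice in projected multi-reference alignment (MRA)~\cite{pmra}, see also~\cite{weicht}, and in a shell model of 3D cryo-EM~\cite{mom3d}. Projected MRA models a discretized thin ring, not a full image. For generic non-uniform poses and no projection, two moments suffice~\cite{abbe,so3}. In planar tomography, moment methods have been used with tilt series~\cite{wang}. The general reduction in~\cite{bbe} from projected to unprojected moments requires uniform views, and for line projections it covers only the first moment. To our knowledge, neither a characterization of the identifiable images nor a third-moment guarantee is available for the model of~\cite{zz}.

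\subsection{Contributions}
We strengthen the theorem of~\cite{zz} in two directions.

The first is to make it exact. Theorem 1 lists all pairs of an image and an angle distribution that produce given data. It needs no genericity of the image, no angular coverage and no condition on the Fourier transform of the noise. Theorem 2 deduces that the conclusion of~\cite{zz} holds if and only if two explicit conditions on the image are met. The second condition does not follow from the absence of symmetry: without it, the sinogram can be traversed three times as fast and remain a sinogram.

The second is to weaken the hypothesis from equality of distributions to equality of three moments. Theorem 3 proves this for every atomless angle distribution and generic images, against all competing images. In contrast to MRA, non-uniform angles do not make two moments sufficient for polynomial images. Theorem 4 then gives the sharp dependence of the sample complexity on the noise level.

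Several tools are borrowed. Lemma 1 is a real form of the known dichotomy for decompositions of Laurent polynomials~\cite{pakovich,zieve}. The induction in Theorem 3 is a form of frequency marching~\cite{bandeira,mom3d}. The dimension count in Lemma 2 is in the spirit of~\cite{sontag}, and the passage from moments to sample complexity follows~\cite{bnr,bandeira}. The main new step in Theorem 3 is that third moments carry every low-degree quadratic relation of a competitor over to the true image, after which a dimension count reverses the implication.

Sections~\ref{sec:model} and~\ref{sec:method} set up the model and an estimator. Section~\ref{sec:analysis} states the theorems, Section~\ref{sec:examples} illustrates them and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Projection Formation Model}
\label{sec:model}
An image is a real function $f\in\Ltwo$ on the unit disk, extended by zero. With $\mathbf{e}_\theta=(\cos\theta,\sin\theta)$, its projections are
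\begin{equation}
(\Pj_\theta f)(t)=\int_\R f(t\mathbf{e}_\theta+u\mathbf{e}_\theta^\perp)\,du .
\end{equation}
They belong to $\mathcal{L}_2[-1,1]$. We observe independent samples
\begin{equation}
\zeta_\ell=\Pj_{\theta_\ell}f+\varepsilon_\ell,\quad \theta_\ell\sim p,\quad 1\le\ell\le L. \label{eq:model}
\end{equation}
Unless stated otherwise, an \textit{angle distribution} is an atomless probability measure on $\R/2\pi\mathbb{Z}$. This includes the bounded densities of~\cite{zz}.

The noise is independent of the angle and has a fixed law. We only require that its pairings with polynomials are random variables, and we regard the pairings of $\zeta_\ell$ with polynomials as the data. Zero noise and white noise are both allowed.

For sample complexity we use the \textit{sampled model}. There $\Pj_\theta f$ is replaced by its values at $m$ distinct points of $(-1,1)$, and $\varepsilon_\ell\sim\mathcal{N}(0,\sigma^2I_m)$ with $\sigma$ known.

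In~\cite{zz} the image is also expanded in a bandlimited Hartley-Bessel basis. A nonzero function cannot be both compactly supported and bandlimited, so we treat that representation separately in Corollary 1.

\section{Method}
\label{sec:method}
\subsection{Image Representation}
Let $\T_d$ be the space of real trigonometric polynomials whose frequencies $k$ satisfy $|k|\le d$ and $k\equiv d \pmod 2$, with $\T_{-1}=\{0\}$. Then $\dim\T_d=d+1$, $\T_{d-2}\subset\T_d$ and $\T_d\T_e\subset\T_{d+e}$. We represent $f$ by the functions
\begin{equation}
a_d(\theta)=\int_{-1}^1U_d(t)(\Pj_\theta f)(t)\,dt,\quad d\ge0,
\end{equation}
where $U_d$ is the Chebyshev polynomial of the second kind. The numbers $a_d(\theta)$ determine $\Pj_\theta f$.

The Zernike polynomials $Z_{d,k}=R_d^{|k|}(r)e^{\imath k\varphi}$, with $|k|\le d$ and $k\equiv d \pmod 2$, form an orthogonal basis on the disk, and $\|Z_{d,k}\|^2=\pi/(d+1)$. They satisfy~\cite{cormack,marr}
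\begin{equation}
(\Pj_\theta Z_{d,k})(t)=\frac{2}{d+1}\sqrt{1-t^2}\,U_d(t)\,e^{\imath k\theta}. \label{eq:cormack}
\end{equation}
So $f=\sum c_{d,k}Z_{d,k}$ has $a_d(\theta)=\frac{\pi}{d+1}\sum_kc_{d,k}e^{\imath k\theta}$. Consequently, $f\mapsto(a_d)$ is a bijection from $\Ltwo$ onto the sequences with
\begin{equation}
a_d\in\T_d,\qquad \sum_{d\ge0}(d+1)\int_0^{2\pi}a_d^2\,d\theta<\infty. \label{eq:range}
\end{equation}
The image is radial exactly when all $a_d$ are constant.

Let $\Pi_N$ denote the polynomials of degree at most $N$ on the disk, and let $\Pi_\infty=\Ltwo$. For finite $N$, we have $f\in\Pi_N$ exactly when $a_d=0$ for $d>N$, and then
\begin{equation}
(\Pj_\theta f)(t)=\frac2\pi\sqrt{1-t^2}\sum_{d=0}^Na_d(\theta)U_d(t). \label{eq:sampled}
\end{equation}
If $m\ge N+1$, the sampled projection is therefore an injective linear function of $(a_0(\theta),\dots,a_N(\theta))$.

\subsection{Reconstruction by moment matching}
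Consider the sampled model. For $g\in\Pi_N$ and any probability measure $q$, atomless or not, let $\mathbf{M}(g,q)$ collect the moments of orders one to three of the clean sampled projection. An unbiased estimate $\widehat{\mathbf{M}}$ of $\mathbf{M}(f,p)$ is the average over the dataset of
\begin{gather*}
\zeta[i],\qquad \zeta[i]\zeta[j]-\sigma^2\delta_{ij},\\
\zeta[i]\zeta[j]\zeta[k]-\sigma^2(\delta_{ij}\zeta[k]+\delta_{ik}\zeta[j]+\delta_{jk}\zeta[i]).
\end{gather*}
We let $\widehat f$ be a measurably chosen element of least norm among the $g\in\Pi_N$ for which some $q$ satisfies
\begin{equation}
\|\mathbf{M}(g,q)-\widehat{\mathbf{M}}\|\le(\sigma^6/L)^{1/4}. \label{eq:est}
\end{equation}
This set is closed, because the probability measures on the circle are weakly compact. If it is empty, we put $\widehat f=0$.

\section{Analysis}
\label{sec:analysis}
\subsection{Notations}
Throughout, $(a_d)$ represents $f$ and $(b_d)$ represents a competing image $g$. The law of an observation~\eqref{eq:model} is $\Pn_{f,p}$, and $w_*p$ is the law of $w(\theta)$ for $\theta\sim p$. An element $\Gamma\in\mathrm{O}(2)$ acts on angles through $\mathbf{e}_\theta$, on distributions by push-forward, and on images by $\Gamma f=f\circ\Gamma^{-1}$. It sends $a_d$ to $a_d\circ\Gamma^{-1}$, so $(\Gamma f,\Gamma p)$ and $(f,p)$ generate the same data. We write $[f]$ for the orbit of $f$ and $\dist(g,f)=\min_\Gamma\|g-\Gamma f\|$.

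We view trigonometric polynomials as Laurent polynomials in $z=e^{\imath\theta}$. The degree is the highest frequency, and constants have degree zero. Let $\mathbb{K}_f\subset\CC(z)$ be the field generated over $\CC$ by the $a_d$. If $f$ is not radial, Lemma 1 (Appendix~\ref{app:lem1}) shows that
\begin{equation}
\mathbb{K}_f=\CC(w),\qquad a_d=A_d(w)\quad(d\ge0), \label{eq:normal}
\end{equation}
where exactly one of the following holds for a unique $n\ge1$:
\begin{itemize}
\item \textit{Loop type}: $w=z^n$, and the $A_d$ are Laurent polynomials that are real on the unit circle.
\item \textit{Arc type}: $w\in\T_n\setminus\T_{n-2}$, and the $A_d$ are real polynomials.
\end{itemize}
We call $n$ the \textit{order} of $f$. For $k\ge1$, let $\mathcal{W}_k=\{cz^{\pm k}:|c|=1\}$ in the loop case and $\mathcal{W}_k=\T_k\setminus\T_{k-2}$ in the arc case. Define
\begin{align}
\kappa(f)&=\sup_{d\ge1}\frac{\deg a_d}{d}\in(0,1],\\
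\mathcal{A}(f)&=\{k\in\mathbb{Z}: 1\le k\le n/\kappa(f),\ k-n\textrm{ even}\}.
\end{align}
The set $\mathcal{A}(f)$ is finite and contains $n$.

We denote by $M_r(f,p)$ the family of $p$-expectations of all products of at most $r$ of the $a_d$. For $r\le3$ it is equivalent to the moments of the data up to order $r$, provided the noise has finite third moments.

For finite $N$, \textit{generic} in $\Pi_N$ means outside a proper algebraic subset. For $N=\infty$ it means outside the zero sets of countably many nonzero polynomials, each in finitely many Zernike coefficients. Such images form a dense $G_\delta$ set. This set has probability one under any law whose finite-dimensional marginals have densities.

\subsection{Theoretical results}
\noindent\textbf{Theorem 1}: Let $f\in\Ltwo$ be non-radial and let $p$ be an angle distribution.

(a) An image $g\in\Ltwo$ and an angle distribution $q$ satisfy $\Pn_{g,q}=\Pn_{f,p}$ if and only if there are $k\in\mathcal{A}(f)$ and $v\in\mathcal{W}_k$ with
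\begin{equation}
b_d=A_d(v)\quad(d\ge0),\qquad v_*q=w_*p. \label{eq:class}
\end{equation}
In that case $g$ has order $k$ and the same type as $f$.

(b) Every $k\in\mathcal{A}(f)$ occurs. One can take $q$ with full support if $p$ has full support, and, in the loop case, with a bounded density if $p$ has one.

(c) In the loop case, exactly $|\mathcal{A}(f)|$ orbits $[g]$ are consistent with the data.

If instead $f$ is radial, the consistent pairs are the $(f,q)$ with $q$ arbitrary.

\smallskip
\noindent See Appendix~\ref{app:thm1} for the proof. In words, the data reveal the curve traced by the projections, and every ambiguity comes from running along this curve in another way. The only constraint on the new parametrization is~\eqref{eq:range}.

\medskip
\noindent\textbf{Theorem 2}: Let $f\in\Ltwo$ and let $p$ be an angle distribution.

(a) The implication
\begin{equation}
\Pn_{g,q}=\Pn_{f,p}\ \Rightarrow\ \exists\,\Gamma:\ (g,q)=(\Gamma f,\Gamma p) \label{eq:ident}
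\end{equation}
holds for all $(g,q)$ if and only if $f$ satisfies both of the following.
\begin{itemize}
\item[] (C1) $\Pj_\theta f=\Pj_{\theta'}f$ for only finitely many pairs $\theta\ne\theta'$.
\item[] (C2) For some integers $0\le j<k$,
\[
\int f(x,y)\,(x^2+y^2)^j(x+\imath y)^k\,dx\,dy\ne0 .
\]
\end{itemize}
In that case $\Gamma$ is unique. The same equivalence holds when $p$ and $q$ are required to have bounded densities.

(b) Suppose that $p$ and $q$ are required to have full support. Then the data determine $[f]$ if and only if $f$ is radial, or has order $1$ and $\kappa(f)>1/3$, or has order $2$ and $\kappa(f)>1/2$.

\smallskip
\noindent The proof is in Appendix~\ref{app:thm2}. Part (a) gives the exact range of validity of Theorems 1 and 2 of~\cite{zz}. The criterion does not involve $p$, so it applies even when the angles lie in an arbitrarily short interval.

\medskip
\noindent\textbf{Theorem 3}: Fix an angle distribution $p$ and $35\le N\le\infty$. For generic $f\in\Pi_N$ the following hold.

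(a) Let $g\in\Ltwo$ be any image and $q$ any angle distribution. If $M_3(g,q)=M_3(f,p)$, then $g=\Gamma f$ for some $\Gamma\in\mathrm{O}(2)$. Moreover, $q$ and $\Gamma p$ have the same Fourier coefficients up to frequency $2N-2$. In particular, $q=\Gamma p$ if $N=\infty$.

(b) Suppose that $N<\infty$, or that $p$ has a bounded $\pi$-periodic density. Then some $f^\dagger\in\Pi_N\setminus[f]$ satisfies $M_2(f^\dagger,p)=M_2(f,p)$.

\smallskip
\noindent Appendix~\ref{app:thm3} contains the proof. Note that the competitor in (a) need not be generic or polynomial. The argument also covers the representation used for computation in~\cite{zz}.

\medskip
\noindent\textbf{Corollary 1}: Consider the Hartley-Bessel expansions
\[
F(\xi,\theta)=\sum_{|k|\le K}\sum_{j=1}^{Q_{|k|}}c_{k,j}J_k(\rho_{k,j}\xi/s)(\cos k\theta+\sin k\theta),
\]
where $c_{k,j}\in\R$ and $\rho_{k,j}$ is the $j$-th positive zero of $J_k$. Assume $K\ge35$ and $Q_k>\max\{0,(35-k)/2\}$ for $0\le k\le K$. For every angle distribution $p$ and generic $c$, the moments up to order three of $(F(\xi,\theta))_{0\le\xi\le s}$, $\theta\sim p$, determine $F$ within this space up to $\mathrm{O}(2)$, without knowledge of $p$.

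\medskip
\noindent\textbf{Theorem 4}: In the sampled model, fix $35\le N<\infty$, $m\ge N+1$ sampling points and an angle distribution $p$. Let $L\to\infty$ with $\sigma=\sigma_L\ge1$.

(a) If $L/\sigma^6\to\infty$, then $\dist(\widehat f,f)\to0$ in probability for generic $f\in\Pi_N$.

(b) Otherwise, no estimator is consistent in this sense for almost every $f\in\Pi_N$, even if it is given $p$.

\smallskip
\noindent These two results are proved in Appendices~\ref{app:cor} and~\ref{app:thm4}. Theorem 4 shows that knowing the angle distribution does not change the noise exponent.

\section{Examples}
\label{sec:examples}
\noindent\textbf{Typical images}: Suppose that $a_1\ne0$ or that $a_2$ is not constant. That is, $f$ has a nonzero first moment or a non-scalar matrix of second moments. Then $\kappa(f)=1$, and $n\le2$ because $n$ divides each $\deg a_d$. A loop of order $2$ is invariant under a half turn, and an arc of order at most $2$ has a mirror axis. So for these images,~\eqref{eq:ident} holds exactly when $f$ has no nontrivial symmetry in $\mathrm{O}(2)$. This includes centered images, which the determinant condition used in~\cite{zz} excludes.

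\smallskip
\noindent\textbf{An asymmetric image that is not identifiable}: In polar coordinates, let
\begin{align*}
f&=3+(3r^3-2r)\cos\varphi+(10r^5-12r^3+3r)\sin\varphi,\\
g&=3+r^3\cos3\varphi+(5r^5-4r^3)\sin3\varphi .
\end{align*}
The radial factors are $R_3^1$, $R_5^1$, $R_3^3$ and $R_5^3$. They are bounded by one in absolute value, so both images are positive on the disk. By~\eqref{eq:cormack}, all projections of $f$ are distinct and $\Pj_\theta g=\Pj_{3\theta}f$. Under uniform angles the two images thus generate the same data, although only $g$ has threefold symmetry. Here (C1) holds, $\kappa(f)=1/3$ and $\mathcal{A}(f)=\{1,3\}$.

\smallskip
\noindent\textbf{Rotational symmetry}: If a non-radial $f$ is invariant under rotation by $2\pi/k$ with $k\ge3$, then so is $w$. Hence $n\ge3$ and $n-2\in\mathcal{A}(f)$. For instance, the indicator of a centered square is not identifiable in $\Ltwo$ under any angle distribution.

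\smallskip
\noindent\textbf{Missing angles}: A centered uniform ellipse of unit mass has the projections $\frac{2}{\pi w}(w-t^2)_+^{1/2}$, where $w\in\T_2$ is its squared half-width. If it is not a disk, any longer and thinner ellipse in $\mathbb{B}_2$ reproduces its data from a restricted set of angles. So full support cannot be dropped from Theorem 2(b).

\section{Conclusion}
\label{sec:conclusion}
We determined all ambiguities of planar tomography with an unknown atomless angle distribution and obtained an exact criterion for unique recovery. We also showed that three moments identify a generic image, which gives the threshold $\sigma^6$ for polynomial images. The degree $35$ has not been optimized, and the generic set in Theorems 3 and 4 depends on $p$. We make no claim about the computational cost of~\eqref{eq:est}, or about how the required sample size grows with $N$.

\section{Appendix}
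We repeatedly use that a nonzero trigonometric polynomial has finitely many zeros, and is therefore nonzero almost surely under an atomless measure.

\subsection{Proof of Theorem 1}
\label{app:thm1}
\textit{Removing the noise.} As in~\cite{cryogan,zz}, we use characteristic functions. Fix $D$. The characteristic function of $(\langle\zeta,U_d\rangle)_{d\le D}$ is the product of that of $(a_d(\theta))_{d\le D}$ and that of the noise. The noise factor is nonzero near the origin. The other factor is entire, since the $a_d$ are bounded. Hence $\Pn_{g,q}=\Pn_{f,p}$ if and only if $a=(a_d)$ under $p$ and $b=(b_d)$ under $q$ have the same law.

If $f$ is radial, this says that each $b_d$ equals the constant $a_d$ almost surely, that is, $g=f$. From now on $f$ is not radial.

\textit{Part (a).} Condition~\eqref{eq:class} clearly gives equal laws. Conversely, assume that the laws are equal. For any complex polynomial $Q$ in finitely many variables,
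\[
\int|Q(a)|^2dp=\int|Q(b)|^2dq .
\]
So $Q(a)$ vanishes identically if and only if $Q(b)$ does. Therefore $a_d\mapsto b_d$ extends to a field isomorphism $\iota:\mathbb{K}_f\to\mathbb{K}_g$ over $\CC$. Put $v=\iota(w)$. Then $v$ is not constant, $\mathbb{K}_g=\CC(v)$ and $b_d=A_d(v)$.

Write $w=Q_1(a)/Q_2(a)$, so that $v=Q_1(b)/Q_2(b)$. Both denominators are nonzero almost surely, which gives $v_*q=w_*p$.

Choose a nonconstant $A_d$. The function $A_d(v)=b_d$ has no poles in $\CC\setminus\{0\}$. In the loop case $A_d$ has poles at both $0$ and $\infty$, so $v$ has neither zeros nor poles in $\CC\setminus\{0\}$. Thus $v=cz^{\pm k}$ with $k\ge1$, and $v_*q=w_*p$ forces $|c|=1$. In the arc case $A_d$ has a pole at $\infty$, so $v$ is a Laurent polynomial. It is real $q$-almost surely, hence on the whole circle. Let $k$ be its degree.

The substitution $z\mapsto-z$ multiplies both $a_d$ and $b_d$ by $(-1)^d$, so it commutes with $\iota$. Hence $v(-z)=(-1)^nv(z)$. It follows that $k-n$ is even and $v\in\mathcal{W}_k$. Finally,
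\begin{equation}
\deg A_d(v)=k\deg A_d=\frac kn\deg a_d. \label{eq:deg}
\end{equation}
Since $\deg b_d\le d$ for all $d$, we get $k\le n/\kappa(f)$. The type and order of $g$ are read off from $\mathbb{K}_g=\CC(v)$.

\textit{Part (b).} Let $k\in\mathcal{A}(f)$. In the loop case take $v=z^k$. In the arc case let $[w_-,w_+]$ be the range of $w$ and take
\[
v(\theta)=\frac{w_++w_-}{2}+\frac{w_+-w_-}{2}\cos k\theta .
\]
For odd $n$ the constant term vanishes, so $v\in\mathcal{W}_k$ in all cases. Define $b_d=A_d(v)$. This is real and has degree at most $d$ by~\eqref{eq:deg}. From~\eqref{eq:normal} we have $A_d((-1)^nu)=(-1)^dA_d(u)$, so $b_d\in\T_d$.

We next check the summability in~\eqref{eq:range}. In the loop case $\int b_d^2\,d\theta=\int a_d^2\,d\theta$. For the arc case, recall that a smooth periodic $h\ge0$ satisfies $(h')^2\le2\|h''\|_\infty h$. Applying this to $w_+-w$ and to $w-w_-$ gives
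\[
(w')^2\le C(w_+-w)(w-w_-).
\]
At almost every $u\in[w_-,w_+]$, the density of $w_*d\theta$ is $\sum_{w(\theta)=u}1/|w'(\theta)|$. It is therefore at least a constant multiple of $((w_+-u)(u-w_-))^{-1/2}$, which is proportional to the density of $v_*d\theta$. Hence $\int b_d^2\,d\theta\le C'\int a_d^2\,d\theta$ with $C'$ independent of $d$. In both cases $(b_d)$ represents an image $g$.

Let $q$ be the average of the push-forwards of $w_*p$ under the inverse branches of $v$, of which there are $k$ in the loop case and $2k$ in the arc case. Then $v_*q=w_*p$, and $q$ is atomless because $w$ is finite-to-one. The construction preserves full support. In the loop case it also preserves an upper bound on the density.

\textit{Part (c).} In the loop case, two elements of $\mathcal{W}_k$ differ by a substitution $\theta\mapsto\pm\theta+\theta_0$. So each $k\in\mathcal{A}(f)$ contributes one orbit. Different $k$ give different orbits, because the order is $\mathrm{O}(2)$-invariant. $\blacksquare$

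\subsection{Proof of Theorem 2}
\label{app:thm2}
\textit{Meaning of (C1).} We claim that (C1) holds exactly when $f$ is a loop of order $1$. For such an $f$ we have $z=Q_1(a)/Q_2(a)$. Two distinct angles with the same projection must then both be zeros of $Q_2(a)$, so (C1) holds. Radial images violate (C1).

In the remaining cases, $w=z^n$ with $n\ge2$, or $w$ is real and takes each non-extreme value at least twice. So for all but finitely many $\theta$ there is $\theta'\ne\theta$ with
\begin{equation}
w(\theta')=w(\theta),\qquad w'(\theta)\,w'(\theta')\ne0. \label{eq:fold}
\end{equation}
By~\eqref{eq:normal}, (C1) fails.

\textit{Meaning of (C2).} For $k\ge1$, frequency $k$ occurs in $a_{k+2j}$ exactly when $\int fZ_{k+2j,k}\ne0$. Also, $k/(k+2j)>1/3$ exactly when $j<k$. The function $Z_{k+2j,k}$ is $(x+\imath y)^k$ times a polynomial of exact degree $j$ in $x^2+y^2$. Taking spans over $j<k$ shows that, for non-radial $f$, (C2) is equivalent to $\kappa(f)>1/3$.

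\textit{Part (a).} If (C1) and (C2) hold, then $w=z$ and $\mathcal{A}(f)=\{1\}$. Now~\eqref{eq:class} with $v=cz^{\pm1}$ says that $(g,q)=(\Gamma f,\Gamma p)$. A nontrivial symmetry of $f$ would violate (C1), so $\Gamma$ is unique.

If (C1) holds and (C2) fails, then $3\in\mathcal{A}(f)$. Theorem 1(b) provides a consistent pair with $g\notin[f]$, and $q$ has a bounded density if $p$ does.

Suppose that (C1) fails. If $f$ is radial, take $g=f$ and a bounded density $q$ that is uniform exactly when $p$ is not. Otherwise, choose $\theta$ in the support of $p$ such that~\eqref{eq:fold} holds. There are disjoint closed arcs $I$ around $\theta$ and $I'$ around $\theta'$, and a diffeomorphism $\tau:I\to I'$ with $w\circ\tau=w$. The angle distributions
\[
q_t=p-t\,p|_I+t\,\tau_*(p|_I),\qquad0<t<1,
\]
are pairwise distinct, and they have bounded densities if $p$ does. Each pair $(f,q_t)$ generates the same data as $(f,p)$. The stabilizer of $f$ fixes a nonconstant trigonometric polynomial, so it is finite. Hence~\eqref{eq:ident} fails for all but finitely many $t$.

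\textit{Part (b).} The radial case is covered by Theorem 1. For non-radial $f$, the stated condition is equivalent to $\mathcal{A}(f)=\{n\}$. It is necessary by Theorem 1(b), and sufficient for loops by Theorem 1(c).

For an arc with $\mathcal{A}(f)=\{n\}$, we have $n\le2$, and $v$ and $w$ both lie in $\T_n$. Full support and $v_*q=w_*p$ imply that they have the same range. Each is a constant plus a sinusoid of frequency $n$, so $v$ is a shift of $w$. Hence $g\in[f]$. $\blacksquare$

\subsection{Proof of Theorem 3}
\label{app:thm3}
Equal first moments force the constants $a_0$ and $b_0$ to agree. From here on, in this proof and in Lemma 2, the symbols $a_0$ and $b_0$ stand for the constant $1$. The hypothesis of (a) then reads
\begin{equation}
\int a_ia_ja_k\,dp=\int b_ib_jb_k\,dq,\qquad i,j,k\ge0. \label{eq:m3}
\end{equation}

For $e\ge1$, taking the coefficient of $z^e$ is a real-linear map of $\T_e$ onto $\CC$ with kernel $\T_{e-2}$. Let $\alpha_d$ be the coefficient of $z^d$ in $a_d$. The coefficient of $z^{i+j}$ in $a_ia_j$ is then $\alpha_i\alpha_j$. For $e\ge2$ put
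\[
D_e=\{(\lfloor e/2\rfloor,\lceil e/2\rceil),\ (\lfloor e/2\rfloor-1,\lceil e/2\rceil+1)\}.
\]
Let $S_0=\{(0,0)\}$ and $S_5=\{(0,1),(0,5)\}\cup D_3\cup D_5$. For even $e\ge2$ and odd $e\ge7$, let $S_e=S_{e-2}\cup D_e$. Write $\mathcal{V}_e=\T_{e-1}\oplus\T_e$ for the space of all real trigonometric polynomials of degree at most $e$.

By Lemma 2 (Appendix~\ref{app:lem2}), a generic $f$ has the following properties.
\begin{itemize}
\item[] (G1) For $2\le e\le2N-2$, the two numbers $\alpha_i\alpha_j$ with $(i,j)\in D_e$ are linearly independent over $\R$.
\item[] (G2) The products $a_ia_j$, $(i,j)\in S_5$, form a basis of $\T_5$.
\item[] (G3) No nonzero element of $\T_{16}$ or of $\T_{17}$ is orthogonal in $\mathcal{L}_2(p)$ to all of $a_0,\dots,a_{35}$.
\item[] (G4) Let $\lambda:\mathcal{V}_{17}\to\R$ be linear, with $\lambda(1)=1$ and $\lambda(a_ia_j)=\lambda(a_i)\lambda(a_j)$ whenever $i+j\le17$. Then $\lambda(a_iu)=\lambda(a_i)\lambda(u)$ for $i=1,2$ and all $u\in\mathcal{V}_7$.
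\end{itemize}
By induction in steps of two, (G1) and (G2) imply:
\begin{itemize}
\item[] (B) For $e=4$ and $6\le e\le2N-2$, the products $a_ia_j$ with $(i,j)\in S_e$ form a basis of $\T_e$. All their indices are at most $\lceil e/2\rceil+1<e$.
\end{itemize}

\textit{Step 1: the quadratic relations coincide.} Fix $e\in\{16,17\}$ and consider all pairs $(i,j)$ with $i+j\le e$ and $i+j\equiv e\pmod2$. For these pairs, both $a_ia_j$ and $b_ib_j$ lie in $\T_e$.

Suppose that $\sum\gamma_{ij}b_ib_j=0$. By~\eqref{eq:m3}, the function $\sum\gamma_{ij}a_ia_j$ is orthogonal in $\mathcal{L}_2(p)$ to every $a_k$, so it vanishes by (G3). Hence $b_ib_j\mapsto a_ia_j$ defines a linear map from a subspace of $\T_e$ to $\T_e$. This map is onto by (B). Comparing dimensions, its domain is all of $\T_e$ and it is bijective.

The inverses for $e=16$ and $e=17$ combine into a linear bijection $\Lambda$ of $\mathcal{V}_{17}$ with
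\begin{equation}
\Lambda(a_ia_j)=b_ib_j,\qquad i+j\le17. \label{eq:Lambda}
\end{equation}
For each angle $\theta$, we may apply (G4) to $\lambda(u)=(\Lambda u)(\theta)$. This gives $\Lambda(a_iu)=b_i\Lambda(u)$ for $i=1,2$ and $u\in\mathcal{V}_7$. By induction,
\begin{equation}
\Lambda(a_1^ra_2^t)=b_1^rb_2^t,\qquad r+2t\le8. \label{eq:mult}
\end{equation}

\textit{Step 2: finding $\Gamma$.} By (G1) with $e=2$, the functions $1,a_1^2,a_2$ are linearly independent. So there is an angle $\theta_0$ such that, with $\mathsf{c}=\cos(\theta-\theta_0)$ and $\mathsf{s}=\sin(\theta-\theta_0)$,
\begin{equation}
a_1=\rho\,\mathsf{c},\quad a_2=\beta_0+\beta_1\mathsf{c}^2+\beta_2\,\mathsf{cs},\quad\rho\beta_2\ne0. \label{eq:cs}
\end{equation}
Put
\begin{align*}
C&=\Lambda(\mathsf{c})=b_1/\rho\in\T_1,\\
X&=\Lambda(\mathsf{cs})=(b_2-\beta_0-\beta_1C^2)/\beta_2\in\T_2 .
\end{align*}
Then~\eqref{eq:mult} yields
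\begin{equation}
\Lambda(\mathsf{c}^r(\mathsf{cs})^t)=C^rX^t,\qquad r+2t\le8. \label{eq:mult2}
\end{equation}
Applying $\Lambda$ to $(\mathsf{cs})^2=\mathsf{c}^2-\mathsf{c}^4$ gives $X^2=C^2(1-C^2)$. Also $C\ne0$, since $\Lambda$ is injective.

The functions $C$ and $X$ are restrictions to the circle of a linear and a quadratic form, and $X$ vanishes where $C$ does. Hence $X=CS$ with $S\in\T_1$, and $S^2=1-C^2$. This shows that $|C|\le1$, with equality at the zeros of $S$. So $C=\cos(\theta-\theta_1)$ and $S=\pm\sin(\theta-\theta_1)$ for some $\theta_1$.

We now replace $(g,q)$ by $(\Gamma^{-1}g,\Gamma^{-1}q)$ for a suitable $\Gamma$. This preserves~\eqref{eq:m3}, and lets us assume that $C=\mathsf{c}$ and $X=\mathsf{cs}$.

For $1\le j\le7$, write $a_j=Q_1(\mathsf{c})+\mathsf{s}\,Q_2(\mathsf{c})$ with $\deg Q_1\le j$ and $\deg Q_2\le j-1$. Then $\mathsf{c}a_j$ is a linear combination of the monomials in~\eqref{eq:mult2}, so $\Lambda(\mathsf{c}a_j)=\mathsf{c}a_j$. On the other hand, $\Lambda(\mathsf{c}a_j)=\mathsf{c}b_j$ by~\eqref{eq:Lambda}. Hence $b_j=a_j$ for $j\le7$.

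\textit{Step 3: induction on the degree.} Let $8\le d\le N$, and assume that $b_i=a_i$ for $i<d$. By (G1), $\alpha_2\alpha_4\ne0$. Comparing top coefficients therefore gives
\[
\T_{2d}=\T_{2d-4}+a_2\T_{2d-4}+a_4\T_{2d-4}.
\]
By (B), $\T_{2d-4}$ is spanned by products $a_ia_j$ with $i,j<d$. So $\T_{2d}$ is spanned by products $a_ia_ja_k$ with $i,j,k<d$. It follows from~\eqref{eq:m3} that $p$ and $q$ agree on $\T_{2d}$.

Again by (B), each $u\in\T_d$ is a combination of products $a_ia_j=b_ib_j$ with $i,j<d$. Since $b_du\in\T_{2d}$,
\begin{equation}
\int a_du\,dp=\int b_du\,dq=\int b_du\,dp. \label{eq:march}
\end{equation}
Taking $u=a_d-b_d$ gives $b_d=a_d$.

Thus $b_d=a_d$ for all $d\le N$. By (B) and~\eqref{eq:m3}, $p$ and $q$ agree on every $\T_e$ with $e\le2N-2$. \textit{Up to this point, $q$ may be any probability measure.} If $N$ is finite and $d>N$, then $\int b_d^2\,dq=\int a_d^2\,dp=0$. Since $q$ is atomless, $b_d=0$. This proves (a).

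\textit{Step 4: two moments.} Inner products are now taken in $\mathcal{L}_2(p)$. For a unit vector $h$ orthogonal to the constants, put
\[
a_d^\dagger=a_d-2\langle a_d,h\rangle h,\qquad d\ge1,
\]
and keep the total mass of the image. This reflection preserves all means and inner products.

If $N<\infty$, choose $h\in\T_N$ orthogonal to $1,a_1,\dots,a_{N-1}$. This is possible because $\dim\T_N=N+1$, and $h$ can be chosen as a semialgebraic function of $a_1,\dots,a_{N-1}$. Only $a_N$ is affected. It does change for generic $f$, since $\langle a_N,h\rangle=0$ defines a semialgebraic set of positive codimension.

If $N=\infty$ and $p$ has a bounded $\pi$-periodic density, fix $h\in\T_3$ orthogonal to $\T_1$. By periodicity, $h$ is orthogonal to every $\T_d$ with $d$ even. For odd $d\ge3$ it lies in $\T_d$. Hence $a_d^\dagger\in\T_d$ for all $d$, and the bound on the density preserves the summability in~\eqref{eq:range}. Generically, $a_3^\dagger\ne a_3$.

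In both cases we obtain an image $f^\dagger\ne f$ with the same $M_2$, $a_1$ and $a_2$. By~\eqref{eq:cs}, only the identity of $\mathrm{O}(2)$ fixes both $a_1$ and $a_2$. So $f^\dagger\notin[f]$, which proves (b). $\blacksquare$

\subsection{Proof of Corollary 1}
\label{app:cor}
Expand $F(\xi,\theta)=\sum_da_d(\theta)\xi^d$, and define $b_d$ in the same way for a competitor. The series of $J_k$ contains exactly the powers $|k|,|k|+2,\dots$, so $a_d$ and $b_d$ lie in $\T_d$. Differentiating the moments at $\xi=0$ gives~\eqref{eq:m3}.

For $0\le k\le K$, consider the frequency-$k$ parts of $a_{k+2i}$ for $0\le i<Q_k$. Up to invertible factors, they are obtained from the $c_{\pm k,j}$ through the Vandermonde matrix $(\rho_{k,j}^{2i})_{i,j}$. So the linear maps $c\mapsto(a_1,\dots,a_{35})$ and $c\mapsto(\alpha_1,\dots,\alpha_K)$ are both onto. By Lemma 2, (G1)--(G4) hold with $N=K$ for generic $c$.

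After a rotation or reflection, Steps 1--3 give $b_d=a_d$ for $d\le K$ and show that $p$ and $q$ agree on $\T_{2K}$. For $d>K$, both $a_d$ and $b_d$ lie in $\T_e$, where $e\in\{K-1,K\}$ has the parity of $d$. By (B), identity~\eqref{eq:march} holds for all $u\in\T_e$. So $b_d=a_d$ for these $d$ as well. $\blacksquare$

\subsection{Proof of Theorem 4}
\label{app:thm4}
The constants below do not depend on $L$ or $\sigma$.

\textit{Part (a).} Let $\delta=(\sigma^6/L)^{1/4}$. As $\sigma\ge1$, we have $\mathbb{E}\|\widehat{\mathbf{M}}-\mathbf{M}(f,p)\|^2\le C\delta^4$. So $(f,p)$ satisfies~\eqref{eq:est} with probability at least $1-C\delta^2$. On this event, $\|\widehat f\|\le\|f\|$ and $\|\mathbf{M}(\widehat f,q)-\mathbf{M}(f,p)\|\le2\delta$ for some $q$.

Fix $\eta>0$. Consider the pairs $(g,q)$ with $g\in\Pi_N$, $\|g\|\le\|f\|$, $\dist(g,f)\ge\eta$ and $q$ any probability measure. They form a compact set, on which $\|\mathbf{M}(g,q)-\mathbf{M}(f,p)\|$ is continuous. By~\eqref{eq:sampled} and Steps 1--3 of Appendix~\ref{app:thm3}, this function has no zero there. It thus exceeds $2\delta$ on the whole set once $L$ is large, which proves (a).

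\textit{Part (b).} The map $f\mapsto f^\dagger$ of Step 4 reflects $a_N$ in a hyperplane that depends only on the earlier coordinates. By Fubini's theorem it preserves Lebesgue measure on $\Pi_N$. An estimator that is consistent almost everywhere is therefore consistent at both members of some pair $f,f^\dagger$ with $\eta=\dist(f^\dagger,f)>0$.

Let $\mathbf{x}$ and $\mathbf{x}^\dagger$ be their clean sampled projections, with the common mean subtracted. Both are bounded in norm by some $R$, and their first two moments agree. Relative to $\gamma=\mathcal{N}(0,\sigma^2I_m)$, the law of $\mathbf{x}+\varepsilon$ has the density
\[
G(\mathbf{y})=\mathbb{E}\exp\left(\frac{2\langle\mathbf{y},\mathbf{x}\rangle-\|\mathbf{x}\|^2}{2\sigma^2}\right)\ge e^{-R^2/2},
\]
by Jensen's inequality. Define $G^\dagger$ likewise. For independent $\mathbf{x}$ and $\mathbf{x}^\dagger$ we have $\int GG^\dagger d\gamma=\mathbb{E}\exp(\langle\mathbf{x},\mathbf{x}^\dagger\rangle/\sigma^2)$, and similarly for the two squares. Expanding the exponentials gives
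\[
\int(G-G^\dagger)^2d\gamma=\sum_{k\ge3}\frac{\|\mathbb{E}\mathbf{x}^{\otimes k}-\mathbb{E}(\mathbf{x}^\dagger)^{\otimes k}\|^2}{\sigma^{2k}\,k!}\le\frac{4e^{R^2}}{\sigma^6}.
\]
Hence $\int(G^\dagger)^2G^{-1}d\gamma\le1+C\sigma^{-6}$. By independence and the Cauchy-Schwarz inequality, every event $E$ determined by the $L$ observations satisfies
\[
\mathbb{P}_{f^\dagger}(E)^2\le e^{CL/\sigma^6}\,\mathbb{P}_f(E).
\]
Let $E$ be the event that the estimate is at distance more than $\eta/2$ from $[f]$. Consistency gives $\mathbb{P}_f(E)\to0$ and $\mathbb{P}_{f^\dagger}(E)\to1$. This forces $L/\sigma^6\to\infty$. $\blacksquare$

\subsection{Lemma 1}
\label{app:lem1}
Every non-radial $f\in\Ltwo$ has a representation~\eqref{eq:normal} of loop or arc type. The type and the order depend only on $\mathbb{K}_f$.

\textit{Proof:} By L\"uroth's theorem, every field $\mathbb{K}$ with $\CC\subsetneq\mathbb{K}\subset\CC(z)$ is generated by one rational function. Write $\mathbb{K}_f=\CC(R)$ and $a_d=A_d(R)$, and let $E=\{R(0),R(\infty)\}$. A nonconstant $a_d$ is real on the circle, so its poles are exactly $0$ and $\infty$. Since $R$ maps the Riemann sphere onto itself, every nonconstant $A_d$ has pole set $E$, and $R^{-1}(E)=\{0,\infty\}$. We are free to compose $R$ with a M\"obius map.

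If $E$ has two points, arrange that $R(0)=0$ and $R(\infty)=\infty$. Then $R$ has no other zeros or poles, so we may take $R=z^n$. This is the loop case.

If $E$ is one point, arrange that $E=\{\infty\}$. Then $R$ is a Laurent polynomial with poles at $0$ and $\infty$. A finite pole of a rational function $A$ produces a pole of $A(R)$ in $\CC\setminus\{0\}$. So the Laurent polynomials in $\mathbb{K}_f$ are exactly the elements of $\CC[R]$.

The conjugate-linear automorphism $H^*(z)=\overline{H(1/\bar z)}$ fixes every $a_d$ and therefore preserves $\CC[R]$. Thus $R^*$ also generates this ring, and it is an affine function of $R$. At least one of $R+R^*$ and $\imath(R-R^*)$ is nonconstant. Subtracting its mean gives a real trigonometric polynomial $w$ of mean zero with $\CC[w]=\CC[R]$. Let $n$ be its degree.

The substitution $z\mapsto-z$ preserves $\CC[w]$ as well, so $w(-z)$ is affine in $w$. Comparing means and top coefficients gives $w(-z)=(-1)^nw(z)$, that is, $w\in\T_n$. The polynomials that express the $a_d$ through $w$ are real on an interval, hence have real coefficients. This is the arc case.

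For any $w\in\T_n\setminus\T_{n-2}$, the argument above shows that each nonconstant Laurent polynomial in $\CC(w)$ has two poles. A positive power of $z$ has only one, so the types exclude each other. Finally, $[\CC(z):\mathbb{K}_f]$ equals $n$ for a loop and $2n$ for an arc. $\blacksquare$

\subsection{Lemma 2}
\label{app:lem2}
Fix an angle distribution $p$. Each condition in (G1) holds outside the zero set of a nonzero real polynomial in the $\alpha_d$. Conditions (G2)--(G4) hold for $(a_1,\dots,a_{35})$ outside a proper algebraic subset of $\T_1\times\dots\times\T_{35}$.

\textit{Proof:} Conditions (G1)--(G3) follow from the nonvanishing of certain determinants, so one example for each determinant is enough.

For (G1), take $\alpha_d=\exp(\imath d^2)$. The arguments of the two products differ by $2$ or $4$, and neither is a multiple of $\pi$. With such $a_1,\dots,a_4$, the five products in $S_5$ other than $a_0a_5$ are linearly independent. Choosing $a_5$ outside their span gives (G2).

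For (G3), let $a_0,a_2,\dots,a_{32}$ be, in this order, the $17$ functions
\[
1,\ \cos2\theta,\ \sin2\theta,\ \dots,\ \cos16\theta,\ \sin16\theta .
\]
Let $a_1,a_3,\dots,a_{35}$ be the $18$ functions
\[
\cos\theta,\ \sin\theta,\ \cos3\theta,\ \dots,\ \cos17\theta,\ \sin17\theta .
\]
Then $a_d\in\T_d$. The matrices that pair these two lists with bases of $\T_{16}$ and $\T_{17}$ are nonsingular, because $p$ is atomless.

It remains to treat (G4). We restrict to the Zariski-open set of $(a_1,\dots,a_{15})$ on which (B) holds for $e\le17$. The idea is that a functional violating (G4) depends on only four numbers, but confines five of the $a_d$ to hyperplanes.

Given $y=(y_1,y_2,y_3,y_5)\in\R^4$, put $y_0=1$. For $e=4,6,7,\dots,17$ in turn, define a linear functional $\lambda_e$ on $\T_e$ by
\[
\lambda_e(a_ia_j)=y_iy_j,\qquad(i,j)\in S_e,
\]
and, if $e\le15$, set $y_e=\lambda_e(a_e)$. By (B) this is well defined, and $\lambda_e$ is a rational function of $y$ and $a_1,\dots,a_{\lceil e/2\rceil+1}$. For $i\in\{1,2\}$ and $6\le d\le15$, define a functional on $\T_d$ by
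\[
\Delta_{i,d}(u)=\lambda_{d+i}(a_iu)-y_i\lambda_d(u).
\]
For $d\ge6$ we have $\lceil(d+2)/2\rceil+1\le d-1$. So $\Delta_{i,d}$ depends only on $y$ and $a_1,\dots,a_{d-1}$.

Suppose that $\lambda$ satisfies the hypotheses of (G4) but not its conclusion. Take $y_j=\lambda(a_j)$ for $j=1,2,3,5$. By induction, each $\lambda_e$ is the restriction of $\lambda$ to $\T_e$. Hence $\Delta_{i,d_0}\ne0$ for some $i\in\{1,2\}$ and $d_0\in\{6,7\}$. For the five values $d=d_0,d_0+2,\dots,d_0+8$ we then have
\begin{equation}
\Delta_{i,d}\ne0,\qquad\Delta_{i,d}(a_d)=0. \label{eq:five}
\end{equation}
The first assertion holds because $\Delta_{i,d}$ extends $\Delta_{i,d_0}$. The second holds because $i+d\le17$.

For fixed $i$ and $d_0$, let $\mathcal{Z}$ be the semialgebraic set of all $(y,a_1,\dots,a_{15})$ that satisfy~\eqref{eq:five} for these five values. Choose the variables in the order written. The vector $y$ contributes four dimensions, and each of five of the $a_d$ lies in a hyperplane determined by the preceding variables. Therefore
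\[
\dim\mathcal{Z}\le4+\sum_{d=1}^{15}\dim\T_d-5 .
\]
The projection of $\mathcal{Z}$ to $(a_1,\dots,a_{15})$ thus has positive codimension. A semialgebraic set has the same dimension as its Zariski closure~\cite[Sec.~2.8]{bcr}, so this projection lies in a proper algebraic subset. Taking the union over the four choices of $(i,d_0)$ completes the proof. $\blacksquare$

\end{document}
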